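# Order Barriers for the Detectability Rate of Discretized Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear matrix inequality (LMI) certificate of detectability for a continuous-time system is known to survive discretization, up to a correction of first order in the sampling period $\tau$. We determine how far this can be improved for smooth systems on compact convex sets with affine outputs, when the certificate holds on a neighborhood of the state set. We consider Runge–Kutta methods whose classical and linear orders both equal $p$, and exact discretization ($p=\infty$). The worst-case loss in the decay rate has order $\tau^{\min\{p,2\}}$ if the Lyapunov matrix is kept. For a constant output matrix, it has order $\tau^{\min\{p,4\}}$ if the Lyapunov matrix may be changed. For the true decay rate and an incremental relative degree of at least $r\ge1$, it has order $\tau^{\min\{p,4\lceil r/2\rceil\}}$. Explicit examples match every exponent. For methods of order above the respective barrier, we also find the optimal leading constant.

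## I. Introduction

State estimators for continuous-time (CT) plants usually run on a discrete-time (DT) model, and their guarantees rest on detectability of that model. A standard notion of detectability is *incremental input/output-to-state stability* (i-IOSS) [2]. It can be certified by LMIs in both DT [3] and CT [4]. These LMIs supply a quadratic Lyapunov function and a decay rate, which enters, for instance, the horizon required for moving horizon estimation [3].

The work closest to ours is that of Siriya, Schiller, Lopez, and Müller [1]. For schemes with consistent linearizations, they convert a CT certificate with rate $\kappa$ into a DT certificate with the same Lyapunov matrix and the factor $1-\tau(\kappa-\alpha(\tau))$. Their correction satisfies $\alpha(\tau)\ge L_f^2\tau$ for every scheme, where $L_f$ is a Lipschitz constant of the dynamics. The certified sampling period is therefore at most $\kappa/L_f^2$, and no scheme receives a better guarantee than the Euler method. This leaves open whether a more accurate model inherits the rate more accurately, and whether such an improvement has a limit.

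Other work addresses neighboring questions. Practical preservation of dissipation inequalities is studied in [5], and observers based on approximate models in [6]. A scheme designed to preserve dissipativity is given in [7]. Step sizes for Euler discretization of switched systems are estimated in [8], and strong stability of Runge–Kutta (RK) methods is related to hypocoercivity in [9]. Our problem has an additional source of error: the CT certificate uses the output at all times, whereas the DT certificate may only use its samples. We are not aware of earlier sharp bounds on the resulting loss of rate.

We make three contributions, all under the smoothness and compactness assumptions of Sec. II. Firstly, we construct Lyapunov functions that preserve the rate to higher order (Thm. 1). Secondly, we construct systems that attain these bounds even under exact discretization (Thm. 2 and Prop. 1). For incremental relative degree at least $0,1,2,3,4,5,6,\dots$, the barriers for the true rate are $2,4,4,8,8,12,12,\dots$. Lastly, we derive the consequences for sampling periods. With a constant output matrix and uniformly bounded data, the classical fourth-order RK method admits periods of order $\kappa^{1/4}$ as $\kappa\to0$, and exact discretization does no better in the worst case.

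The proofs adapt several existing ideas. We use the extremal role of Euler splines in interpolation [10]–[12] and the duality argument from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [13]. Our examples contain tridiagonal chains like those in [9]. Their alternating trajectories are related to the sampling zero at $-1$ of systems with even relative degree [14].

*Notation.* The Euclidean norm and its induced norm are $|\cdot|$, and $|x|_P^2=x^\top Px$. For a function $Y$ on $[0,1]$, we write $\|Y\|^2=\int_0^1|Y|^2$. Differences are abbreviated as $\Delta x=x-\tilde x$, and likewise $\Delta u$ and $\Delta y$. We set $\tau^\infty=0$.

## II. Problem Setup

Consider the system
$$\dot x=f(x,u,d),\qquad y=h(x,u,d)=C(d)x+D(d)u+h^\circ(d),\tag{1}$$
with state $x\in\mathcal X$, unknown input $u\in\mathcal U$, and known input or parameter $d\in\mathcal D$. Affine outputs are also what [1] assumes in order to pass from LMIs to detectability.

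**Assumption 1.** The maps $f,C,D,h^\circ$ are $C^\infty$. The sets $\mathcal X$ and $\mathcal U$ are compact and convex with nonempty interior, and $\mathcal D$ is compact.

**Assumption 2 (CT LMI).** There are $P,Q,R\succ0$, $\kappa>0$, and a compact convex set $\mathcal X'$ containing $\mathcal X$ in its interior, such that
$$2\,\delta x^\top P(\partial_xf\,\delta x+\partial_uf\,\delta u)\le-\kappa|\delta x|_P^2+|\delta u|_Q^2+|C\delta x+D\delta u|_R^2\tag{2}$$
on $\mathcal X'\times\mathcal U\times\mathcal D$, for all vectors $\delta x,\delta u$.

This is the LMI of [1, Def. 1], written as a quadratic form. We impose it on $\mathcal X'$ because solutions may leave $\mathcal X$ between samples.

A *scheme* is either a consistent RK method or the exact flow $\Phi_\tau$, applied with $u$ and $d$ held constant over each period. Implicit methods use the solution branch through $\tau=0$. A scheme produces the model
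$$x^+=F_\tau(x,u,d),\qquad y=h(x,u,d).\tag{3}$$
Let $p$ be its classical order, with $p=\infty$ for the exact flow. Both $F_\tau$ and $\Phi_\tau$ are smooth in $(\tau,x,u)$ near $\tau=0$, and their expansions in $\tau$ agree through order $p$. Hence, uniformly on $\mathcal X\times\mathcal U\times\mathcal D$,
$$|F_\tau-\Phi_\tau|+|\partial_{(x,u)}(F_\tau-\Phi_\tau)|=O(\tau^{p+1}).\tag{4}$$

A scheme turns $\dot x=Ax$ into $x^+=\psi(\tau A)x$, where $\psi$ is its stability function. Its *linear order* $p_{\rm lin}\ge p$ is the supremum of the integers $q$ with $\psi(s)=e^s+O(s^{q+1})$. We have $p_{\rm lin}=p$ for the Euler method, the RK2 method of [1], the classical RK4 method, the Gauss methods, and the exact flow.

**Definition 1 (Decay rates).** The *true rate* $\kappa_\tau$ is the supremum of all $\mu\in\mathbb R$ for which there is a $K$ such that
$$|\Delta x_k|^2\le K\Big(e^{-\mu\tau k}|\Delta x_0|^2+\sum_{j<k}e^{-\mu\tau(k-1-j)}\big(|\Delta u_j|^2+|\Delta y_j|^2\big)\Big).$$
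This must hold for all $k$ and all pairs of trajectories of (3) that share the sequence $d$ and stay in $\mathcal X\times\mathcal U\times\mathcal D$ up to time $k$.

The *LMI rate* $\kappa_\tau^{\rm LMI}$ is the supremum of all $\mu\in\mathbb R$ for which there are $\tilde P\succ0$ and $\tilde Q,\tilde R\succeq0$ such that
$$|\partial_xF_\tau\,\delta x+\partial_uF_\tau\,\delta u|_{\tilde P}^2\le e^{-\mu\tau}|\delta x|_{\tilde P}^2+|\delta u|_{\tilde Q}^2+|C\delta x+D\delta u|_{\tilde R}^2\tag{5}$$
on $\mathcal X\times\mathcal U\times\mathcal D$, for all $\delta x,\delta u$. The rate $\kappa_\tau^P$ is defined in the same way with $\tilde P=P$.

For $\mu>0$, (5) is the DT LMI of [1, Def. 2]. Averaging it along segments gives an incremental Lyapunov inequality, so
$$\kappa_\tau^P\le\kappa_\tau^{\rm LMI}\le\kappa_\tau .$$
The model is exponentially i-IOSS exactly when $\kappa_\tau>0$. All constants and matrices in Def. 1 may depend on $\tau$, so our barriers cannot be avoided by increasing the gains.

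**Definition 2 (Incremental relative degree).** Let $h_0=C(d)x$ and $h_{j+1}=(\partial_xh_j)f$. System (1) has *degree at least $r$* if, for every $j<r$, the Jacobian $\partial_xh_j$ is independent of $(u,d)$ on $\mathcal X'\times\mathcal U\times\mathcal D$. It has *infinite degree* if this holds for every $r$.

Every system has degree at least $0$, and degree at least $1$ means that $C$ is constant. Linear time-invariant systems and autonomous systems have infinite degree. We fix $(u^\circ,d^\circ)\in\mathcal U\times\mathcal D$ and put
$$g_j(x)=h_j(x,u^\circ,d^\circ),\qquad M_j=\max_{\mathcal X\times\mathcal U\times\mathcal D}\big|R^{1/2}\,\partial_xh_j\,P^{-1/2}\big|.$$

## III. Results

Sec. III-A gives the improved guarantees, Sec. III-B the examples that limit them, and Sec. III-C the resulting optimal exponents. The proofs are in the appendix. Throughout, $\ell$ is either $1$ or a positive even integer.

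### A. Preservation of the rate to higher order

Define the normalized Euler polynomials by $E_0=1$ and, for $j\ge1$,
$$E_j'=E_{j-1},\qquad E_j(0)+E_j(1)=0 .$$
Their generating function is $2e^{st}/(e^t+1)$, which equals $1-\tanh(t/2)$ at $s=0$. Thus $E_j(0)=0$ for even $j\ge2$, and $E_j(0)\ne0$ for odd $j$. Set
$$c_1=\tfrac13,\qquad c_\ell=\|E_\ell\|^2\quad(\ell\text{ even}).$$
For example, $c_2=1/120$ and $c_4=31/362880$.

For a function $Y$, let $J_sY=(Y(s),Y'(s),\dots,Y^{(\ell-2)}(s))$. For a symmetric matrix $H=(H_{ij})_{i,j=0}^{\ell-2}$, write $H[J]=\sum_{i,j}H_{ij}J_i^\top J_j$. When $\ell=1$, these objects are empty and $H[J]=0$.

The following inequality bounds the output energy between samples, up to a term that telescopes from one period to the next.

**Lemma 1.** *For every $c>c_\ell$, there are $b,\delta>0$ and a symmetric $H$ such that every real polynomial $Y$ of degree at most $\ell$ satisfies*
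$$(1+\delta)\|Y\|^2+H[J_1Y]-H[J_0Y]\le b\,|Y(0)|^2+c\,|Y^{(\ell)}|^2.\tag{6}$$
*Likewise, for every $b>1$, there are $c,\delta>0$ and $H$ for which (6) holds.*

We add the telescoping term to the Lyapunov function:
$$W_\tau(x,\tilde x)=|\Delta x|_P^2+\tau H[G_\tau(x,\tilde x)],\qquad G_\tau(x,\tilde x)=\Big(\tau^jR^{1/2}\big(g_j(x)-g_j(\tilde x)\big)\Big)_{j=0}^{\ell-2}.\tag{7}$$

Call a family of systems satisfying Ass. 1–2 *uniform* if its members share $h,P,Q,R$ and the sets, have $\kappa\le1$, and have uniformly bounded derivatives of $f$ of each order $\ge0$ on $\mathcal X'\times\mathcal U\times\mathcal D$.

**Theorem 1.** *Let (1) satisfy Ass. 1–2 and have degree at least $\ell-1$. Take a scheme of order $p$, a number $c>c_\ell$, and a corresponding $H$ from Lem. 1. Then there are $\beta,K,\bar\tau>0$ such that the following holds for $0<\tau\le\bar\tau$. On $\mathcal X'\times\mathcal X'$,*
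$$\big|W_\tau(x,\tilde x)-|\Delta x|_P^2\big|\le K\tau|\Delta x|_P^2\le\tfrac12|\Delta x|_P^2.\tag{8}$$
*For all $x,\tilde x\in\mathcal X$, $u,\tilde u\in\mathcal U$, and $d\in\mathcal D$,*
$$W_\tau\big(F_\tau(x,u,d),F_\tau(\tilde x,\tilde u,d)\big)\le e^{-\mu\tau}W_\tau(x,\tilde x)+\beta\tau\big(|\Delta u|_Q^2+|\Delta y|_R^2\big),\tag{9}$$
*where*
$$\mu=\kappa-cM_\ell^2\,\tau^{2\ell}-K(\tau^{2\ell+1}+\tau^p).\tag{10}$$
*Consequently $\kappa_\tau\ge\mu$. If $\ell=2$, then also $\kappa_\tau^{\rm LMI}\ge\mu$, and if $\ell=1$, then $\kappa_\tau^P\ge\mu$. The same $\beta,K,\bar\tau$ can be used throughout a uniform family.*

**Remark 1.** If $D\equiv0$, any $\beta>1$ can be obtained at the price of a larger $c$. The supply matrices are then arbitrarily close, in relative terms, to $\tau Q$ and $\tau R$.

**Remark 2.** For $\ell=2$, an explicit choice is available. Write $Y(s)=(1-s)Y(0)+sY(1)+Y''E_2(s)$. For every $\theta>0$,
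$$\|Y\|^2\le\tfrac{1+\theta}{2}\big(|Y(0)|^2+|Y(1)|^2\big)+\tfrac{1+1/\theta}{120}|Y''|^2 .$$
Thus (6) holds with $H=-b/2$ whenever $b>1$ and $c>b/(120(b-1))$. In particular, for constant $C$, the Lyapunov matrix
$$\tilde P=P-\tau C^\top RC$$
certifies the rate $\kappa-O(\tau^{\min\{p,4\}})$. No further LMI has to be solved.

### B. Order barriers

The next theorem shows that the term of order $\tau^{2\ell}$ in (10) is caused by sampling itself.

**Theorem 2.** *For every $\ell$, $\omega\ge1$, and $\kappa\in(0,1]$, there is a system $\dot x=A(d)x$, $y=C(d)x$ with scalar output and the following properties.*

1. *It satisfies Ass. 1–2 with $P=I$, $R=1$, and $\mathcal X$ the unit ball. Moreover, $M_\ell^2\le\omega^2+9^\ell$. If $\ell$ is even, it has degree at least $\ell$.*
2. *For every scheme with $p_{\rm lin}>2\ell$ and every sufficiently small $\tau$, there are a sequence $d_k\in\mathcal D$ and a nonzero solution of (3) with $y_k=0$ and $|x_k|^2=e^{-\mu\tau k}|x_0|^2$ for all $k$, where*
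$$\mu=\kappa-c_\ell\,\omega^2\tau^{2\ell}+O(\tau^{2\ell+1}).\tag{11}$$

*The remainder and the range of $\tau$ are uniform in $\kappa$. In particular, $\kappa_\tau\le\mu$, and the model is not i-IOSS if $\mu\le0$.*

Given $c<c_\ell$, choose $\omega$ with $c(\omega^2+9^\ell)<c_\ell\omega^2$. For $p>2\ell$, the rate (11) is then smaller than (10) for small $\tau$. Hence the constant $c_\ell$ in Thm. 1 cannot be lowered, whatever Lyapunov function is used.

For systems of infinite degree, Thm. 1 shows that exact discretization loses less true rate than any power of $\tau$. The barriers for the two LMI rates nevertheless persist.

**Proposition 1.** *Let $\kappa\in(0,1]$. In each of the following cases, there is an autonomous system satisfying Ass. 1–2 with the stated property as $\tau\to0$.*

1. *A linear system has $\kappa_\tau^P\le\kappa-\tau^2/3+O(\tau^3)$ for every scheme with $p_{\rm lin}>2$.*
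2. *A polynomial system with six states has $\kappa_\tau^{\rm LMI}\le\kappa-\tau^4/120+O(\tau^5)$ for every scheme with $p_{\rm lin}>4$.*
3. *Given any RK method, some linear system has $\kappa_\tau\le\kappa-\gamma\tau^{p_{\rm lin}}$ for some $\gamma>0$.*

### C. Optimal exponents and sampling periods

**Corollary 1.** *Fix a scheme with $p_{\rm lin}=p$ and an integer $r\ge0$. The table gives the largest $\sigma$ such that the respective rate is at least $\kappa-O(\tau^\sigma)$ for every system of degree at least $r$ satisfying Ass. 1–2.*

| Rate | $r=0$ | $r\ge1$ |
|---|---|---|
| $\kappa_\tau^P$ | $\min\{p,2\}$ | $\min\{p,2\}$ |
| $\kappa_\tau^{\rm LMI}$ | $\min\{p,2\}$ | $\min\{p,4\}$ |
| $\kappa_\tau$ | $\min\{p,2\}$ | $\min\{p,4\lceil r/2\rceil\}$ |

**Corollary 2.** *Fix a scheme of order $p$ and a uniform family of systems of degree at least $\ell-1$. There is $\gamma>0$ such that every member satisfies*
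$$\kappa_\tau\ge\kappa/2\qquad\text{for }0<\tau\le\gamma\,\kappa^{1/\min\{p,2\ell\}}.$$
*For $\ell\le2$, the same holds for $\kappa_\tau^{\rm LMI}$. Conversely, if $p>2\ell$, there are such a family, indexed by $\kappa\in(0,1]$, and constants $\gamma',\bar\tau>0$ for which the model is not i-IOSS whenever $\gamma'\kappa^{1/(2\ell)}\le\tau\le\bar\tau$.*

**Remark 3.** The barriers are worst-case statements, and a particular system may lose no rate at all. Also, Thm. 1 does not contain [1, Thm. 1]. That result needs less regularity and gives an explicit sampling period, whereas we do not compute $K$ and $\bar\tau$.

## IV. Example

For $\ell=2$ and $\omega=10$, the system of Thm. 2 is
$$\dot x=\left(\begin{bmatrix}\frac12&1&0&0\\-1&0&1&d_1\\0&-1&0&d_2\\0&-d_1&-d_2&0\end{bmatrix}-\frac\kappa2I\right)x,\qquad y=\begin{bmatrix}1&0&0&0\end{bmatrix}x,$$
with $d\in[-10,10]^2$. Since $L_f^2\ge200$, the sampling period certified by [1] is at most $\kappa/200$.

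At $\kappa=0$, we have $CA(d)^2=(-\tfrac34,\tfrac12,1,d_1)$. Hence $M_2^2\to101.8125$ as $\kappa\to0$. Note that
$$\frac{101.8125}{120}\,(1.04)^4<1<\frac{100}{120}\,(1.05)^4 .$$
Fix the exact flow or an RK method of order at least five. By Thms. 1–2, there is $\bar\tau>0$ such that, for all sufficiently small $\kappa$:

- the DT LMI holds with a positive rate for $0<\tau\le1.04\,\kappa^{1/4}$;
- the model is not i-IOSS for any $\tau$ with $1.05\,\kappa^{1/4}\le\tau\le\bar\tau$.

The sampling period at which detectability is first lost is thus located to within one percent.

## V. Conclusion

For smooth systems on compact convex sets with affine outputs, we determined how accurately a discretization can inherit the decay rate of a CT detectability LMI. Keeping the Lyapunov matrix limits the worst-case accuracy to order two. For a constant output matrix, an explicit correction reaches order four, and no constant Lyapunov matrix does better in general. The barrier for the true rate depends on the incremental relative degree and rises by four at every odd degree. It remains open how these barriers change under nonuniform sampling or smoother holds for the known input.

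## Appendix

We begin with two facts about splines. They are versions of classical results [10]–[12], and we prove them in the form needed here.

**Lemma 2.** *Let $Y$ be a complex polynomial of degree at most $\ell$ with $J_1Y=\zeta J_0Y$, where $|\zeta|=1$.*

1. *If $Y^{(\ell)}=0$, then $\|Y\|\le|Y(0)|$.*
2. *If $Y(0)=0$, then $\|Y\|^2\le c_\ell|Y^{(\ell)}|^2$.*

*Proof.* Both claims are immediate for $\ell=1$, so let $\ell$ be even.

For claim 1, write $\zeta=e^{i\theta}$ with $\theta\in[0,2\pi)$. Put $\theta_k=\theta+2\pi k$ and $\hat Y_k=\int_0^1Y(s)e^{-i\theta_ks}\,ds$. In $\ell-1$ integrations by parts, the boundary terms cancel because $J_1Y=\zeta J_0Y$. Since $Y^{(\ell-1)}$ is constant, we obtain
$$(i\theta_k)^\ell\,\hat Y_k=(1-e^{-i\theta})\,Y^{(\ell-1)}.$$
If $\theta=0$, then $Y$ is constant. Otherwise, since $\ell$ is even, the $\hat Y_k$ are absolutely summable and are positive multiples of one complex number. They are the Fourier coefficients of the continuous periodic extension of $e^{-i\theta s}Y(s)$. Hence $|Y(0)|=\sum_k|\hat Y_k|\ge\|Y\|$.

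For claim 2, view $Y(0)=0$ and $J_1Y=\zeta J_0Y$ as $\ell$ linear equations for the $\ell$ lower coefficients of $Y$. By claim 1, this system is nonsingular. We may therefore normalize $Y^{(\ell)}=1$, and then $Y$ depends continuously on $\zeta$. By density, it suffices to treat the case $\zeta^{2N}=1$ for an integer $N\ge1$.

For $k\in\mathbb Z$, $s\in[0,1]$, and a fixed real $\phi$, define
$$w(k+s)=\operatorname{Re}\big(e^{i\phi}\zeta^kY(s)\big),\qquad S(k+s)=(-1)^kE_\ell(s).$$
Both functions are $C^{\ell-2}$ on the circle $\mathbb R/2N\mathbb Z$ and vanish at the integers. On $(k,k+1)$, we have $|w^{(\ell)}|\le1$ and $S^{(\ell)}=(-1)^k$. We will show that $|w|\le|S|$. Since $\phi$ is arbitrary, this gives $|Y|\le|E_\ell|$ on $[0,1]$ and proves the claim.

Suppose that $|w(s_0)|>|S(s_0)|$, and put $\vartheta=S(s_0)/w(s_0)\in(-1,1)$. Then $S-\vartheta w$ has at least $2N+1$ distinct zeros on the circle. By Rolle's theorem, so does the continuous function $\varphi=(S-\vartheta w)^{(\ell-2)}$. Moreover, $(-1)^k\varphi$ is strictly convex on $[k,k+1]$.

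Count zeros on a closed interval with weight $\frac12$ at the endpoints. A strictly convex function with endpoint signs $(+,+)$, $(+,0)$, $(+,-)$, $(0,0)$, $(0,-)$, $(-,-)$ has count at most $2,\frac32,1,1,\frac12,0$, respectively. In each case, this is one plus half the sum of the signs.

With $\sigma_k=\operatorname{sgn}((-1)^k\varphi(k))$, the count on $[k,k+1]$ is therefore at most $1+(\sigma_k-\sigma_{k+1})/2$. Summing around the circle gives at most $2N$ zeros, a contradiction. ∎

*Proof of Lem. 1.* Identify polynomials with their coefficient vectors, and quadratic forms with symmetric matrices. Let $\Pi(Y)=c|Y^{(\ell)}|^2-\|Y\|^2$. Let $\mathcal L$ be the linear space of forms
$$b|Y(0)|^2+H[J_0Y]-H[J_1Y],\qquad b\in\mathbb R,\quad H=H^\top.$$
It suffices to find a positive definite form in $\Pi+\mathcal L$. Such a form dominates $\delta\|Y\|^2$ for some $\delta>0$, and $b$ can then be increased.

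Suppose there is none. Separating $\Pi+\mathcal L$ from the open positive definite cone gives a nonzero $\Omega=VV^\top$ with $\operatorname{tr}(\Omega\Pi)\le0$ and $\operatorname{tr}(\Omega L)=0$ for all $L\in\mathcal L$. The latter condition says that every column of $V$ vanishes at $s=0$, and that
$$(J_1V)(J_1V)^\top=(J_0V)(J_0V)^\top .$$
Hence $J_1V=J_0VU_0$ for an orthogonal matrix $U_0$.

Let $U_1$ be a unitary matrix that diagonalizes $U_0$. The columns $Y_i$ of $VU_1$ are not all zero, and they satisfy $Y_i(0)=0$ and $J_1Y_i=\zeta_iJ_0Y_i$ with $|\zeta_i|=1$. Claim 2 of Lem. 2 now gives the contradiction
$$\operatorname{tr}(\Omega\Pi)=\sum_i\Pi(Y_i)\ge(c/c_\ell-1)\sum_i\|Y_i\|^2>0 .$$

For the second assertion, take $\Pi(Y)=b|Y(0)|^2-\|Y\|^2$, and replace the term $b|Y(0)|^2$ in $\mathcal L$ by $c|Y^{(\ell)}|^2$ with $c\in\mathbb R$. The $Y_i$ then satisfy $Y_i^{(\ell)}=0$, and claim 1 of Lem. 2 gives the contradiction. ∎

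*Proof of Thm. 1.* For small $\tau$, the exact solutions on $[0,\tau]$, the RK stages, and the RK successors that start in $\mathcal X$ all lie in $\mathcal X'$. The implied constants below are independent of $\tau,x,\tilde x,u,\tilde u,d$. They depend on $f$ only through bounds on finitely many derivatives, and on $\kappa$ only through an upper bound. This gives the assertion about uniform families.

Estimate (8) holds because the $g_j$ are Lipschitz on $\mathcal X'$. Also, (6) extends to vector-valued polynomials by summing over components.

*Step 1: the CT inequality.* Let $x(t)$ and $\tilde x(t)$ be the exact solutions from $x$ and $\tilde x$ with the held inputs $(u,d)$ and $(\tilde u,d)$. Differences without a time argument refer to $t=0$. Gronwall's inequality gives $|\Delta x(t)|=O(|\Delta x|+|\Delta u|)$ on $[0,\tau]$.

Average (2) along the segment from $(\tilde x(t),\tilde u)$ to $(x(t),u)$, on which $C$ and $D$ are constant. Integrating the resulting differential inequality gives
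$$|\Delta x(\tau)|_P^2\le e^{-\kappa\tau}|\Delta x|_P^2+\tau|\Delta u|_Q^2+\tau\int_0^1|\Delta y(\tau s)|_R^2\,ds.\tag{12}$$

*Step 2: reduction to a polynomial.* Put $Z(s)=R^{1/2}C(d)\Delta x(\tau s)$. Then
$$Z^{(j)}(s)=\tau^jR^{1/2}\big(h_j(x(\tau s),u,d)-h_j(\tilde x(\tau s),\tilde u,d)\big).\tag{13}$$
Let $Y$ be the Taylor polynomial of $Z$ of degree $\ell$ at $0$. By (13) with $j=\ell+1$, the function $Z-Y$ and its first $\ell$ derivatives are $O(\tau^{\ell+1}(|\Delta x|+|\Delta u|))$ on $[0,1]$.

Write $G(s)=G_\tau(x(\tau s),\tilde x(\tau s))$. By the degree assumption, its component $j=0$, if present, equals $Z(s)$. Its components $1\le j\le\ell-2$ equal $Z^{(j)}(s)+O(\tau^j|\Delta u|)$. Setting
$$\nu=\tau^{\ell+1}|\Delta x|+\tau|\Delta u|+|D(d)\Delta u|,$$
we therefore have, for $s\in[0,1]$,
$$G(s)=J_sY+O(\nu),\qquad R^{1/2}\Delta y(\tau s)=Y(s)+O(\nu).\tag{14}$$

*Step 3: the exact flow.* All norms on polynomials of degree at most $\ell$ are equivalent, so $|J_sY|=O(\|Y\|)$. By (14),
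$$\begin{aligned}\Gamma&:=\int_0^1|\Delta y(\tau s)|_R^2\,ds+H[G(1)]-e^{-\kappa\tau}H[G(0)]\\&=\|Y\|^2+H[J_1Y]-H[J_0Y]+O\big(\tau\|Y\|^2+\nu\|Y\|+\nu^2\big).\end{aligned}$$
For small $\tau$, the remainder is at most $\delta\|Y\|^2+O(\nu^2)$. Lem. 1 then gives
$$\Gamma\le b|C\Delta x|_R^2+c|Y^{(\ell)}|^2+O(\nu^2).$$

By (13), $|Y^{(\ell)}|\le\tau^\ell\big(M_\ell|\Delta x|_P+O(|\Delta u|)\big)$. Since $\tau^{2\ell}|\Delta x||\Delta u|\le\tau^{2\ell+1}|\Delta x|^2+\tau^{2\ell-1}|\Delta u|^2$, it follows that
$$|Y^{(\ell)}|^2\le M_\ell^2\tau^{2\ell}|\Delta x|_P^2+O\big(\tau^{2\ell+1}|\Delta x|^2+\tau|\Delta u|^2\big).$$
Combining these estimates with (7) and (12) yields
$$\begin{aligned}W_\tau(x(\tau),\tilde x(\tau))\le{}&e^{-\kappa\tau}W_\tau(x,\tilde x)+\tau\big(cM_\ell^2\tau^{2\ell}+O(\tau^{2\ell+1})\big)|\Delta x|_P^2\\&+\tau\Big(|\Delta u|_Q^2+b|C\Delta x|_R^2+O\big(\tau|\Delta u|^2+|D\Delta u|^2\big)\Big).\end{aligned}\tag{15}$$

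*Step 4: the scheme.* Let $g$ be the identity or one of the $g_j$. By (4), the Jacobian of $g\circ F_\tau-g\circ\Phi_\tau$ with respect to $(x,u)$ is $O(\tau^{p+1})$ on the convex set $\mathcal X\times\mathcal U$. The function $W_\tau$ is a quadratic form, with bounded coefficients, in the increments of these maps $g$. Replacing $\Phi_\tau$ by $F_\tau$ on the left of (15) therefore costs $O(\tau^{p+1}(|\Delta x|^2+|\Delta u|^2))$.

Since $C\Delta x=\Delta y-D\Delta u$, all input and output terms are bounded by $\beta\tau(|\Delta u|_Q^2+|\Delta y|_R^2)$ for some $\beta$. If $D\equiv0$, any $\beta>\max\{1,b\}$ works for small $\tau$. Together with the second part of Lem. 1, this proves Rem. 1.

By (8), the remaining terms are at most $W_\tau(x,\tilde x)$ times
$$e^{-\kappa\tau}\big(1+cM_\ell^2\tau^{2\ell+1}+O(\tau^{2\ell+2}+\tau^{p+1})\big).$$
Using $1+t\le e^t$ gives (9)–(10). Iterating (9) and applying (8) gives $\kappa_\tau\ge\mu$.

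Finally, $W_\tau=|\Delta x|_{\tilde P}^2$ with $\tilde P=P$ if $\ell=1$, and with $\tilde P=P+\tau H_{00}C^\top RC$ if $\ell=2$. In these cases, apply (9) to increments $\epsilon(\delta x,\delta u)$ at an interior point of $\mathcal X\times\mathcal U$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives (5), which extends to the boundary by continuity. ∎

In all the following examples, $u\in[-1,1]$ enters neither $f$ nor $h$, and $Q=1$.

*Proof of Thm. 2.* We take $A(d)=A_0(d)-\frac\kappa2I$, where $A_0$ will satisfy
$$A_0(d)+A_0(d)^\top=C(d)^\top C(d).\tag{16}$$
Then (2) holds globally with $P=I$ and $R=1$. Moreover, $\frac{d}{dt}|x|^2=y^2$ along $\dot x=A_0(d)x$. Since $p_{\rm lin}\ge2\ell+1$,
$$e^{\kappa\tau/2}\psi(\tau A(d))=e^{\tau A_0(d)}+O(\tau^{2\ell+2}),\tag{17}$$
uniformly in $d\in\mathcal D$ and $\kappa\in(0,1]$.

*The case $\ell=1$.* Let $\Theta(d)$ be the planar rotation through $d\in\mathcal D=[0,2\pi]$, and put
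$$A_0(d)=\Theta(d)\begin{bmatrix}\frac12&\omega\\-\omega&0\end{bmatrix}\Theta(d)^\top,\qquad C(d)=\begin{bmatrix}1&0\end{bmatrix}\Theta(d)^\top .$$
Then (16) holds and $M_1^2=\omega^2+(1-\kappa)^2/4$.

The solution of $\dot x=A_0(0)x$ from $(0,1)^\top$ has $y(t)=\omega t+O(t^2)$. Hence $|x(\tau)|^2=1+\omega^2\tau^3/3+O(\tau^4)$. At each step of (3), choose $d_k$ such that $\Theta(d_k)^\top x_k=(0,|x_k|)^\top$. Then $y_k=0$. By (17), each step multiplies $|x_k|^2$ by the same factor
$$e^{-\kappa\tau}\big(1+\omega^2\tau^3/3+O(\tau^4)\big).$$
This proves (11).

*The case of even $\ell$: construction.* Write $x=(\xi,z)\in\mathbb R^{\ell+1}\times\mathbb R$, and let $\mathbf e_0,\dots,\mathbf e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. Let $T$ have the entries $T_{00}=\frac12$, $T_{j,j+1}=1$, and $T_{j+1,j}=-1$ for $0\le j<\ell$, and zeros elsewhere. For $d\in\mathcal D=[-\omega,\omega]^2$, set
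$$v=d_1\mathbf e_{\ell-1}+d_2\mathbf e_\ell,\qquad A_0(d)=\begin{bmatrix}T&v\\-v^\top&0\end{bmatrix},\qquad y=\mathbf e_0^\top\xi .$$
Then (16) holds. Since $T$ is tridiagonal,
$$\mathbf e_0^\top T^jv=0\ \ (j\le\ell-2),\qquad\mathbf e_0^\top T^{\ell-1}v=d_1,\qquad\mathbf e_0^\top T^\ell v=\tfrac12d_1+d_2.\tag{18}$$

With $T_\kappa=T-\frac\kappa2I$, it follows that $CA(d)^j=(\mathbf e_0^\top T_\kappa^j,0)$ for $j<\ell$, and $CA(d)^\ell=(\mathbf e_0^\top T_\kappa^\ell,d_1)$. Thus the degree is at least $\ell$. Since $|T_\kappa|\le3$, we also have $M_\ell^2\le\omega^2+9^\ell$.

*An alternating solution.* Let $\Sigma=\operatorname{diag}(-I,1)$, so that $\Sigma A(d)\Sigma=A(-d)$. The eigenvalue $1$ of $\Sigma$ is simple. Every real matrix near $\Sigma$ therefore has a real eigenvalue $\lambda$ near $1$ with an eigenvector $(\xi,1)$, and both depend smoothly on the matrix.

Apply this to $\Sigma e^{\tau A_0(d)}$ with $d=(\omega,a)$ and $a\in[-\omega,0]$. All estimates below are uniform in $a$. Let $(\xi(t),z(t))$ solve $\dot x=A_0(d)x$ from this eigenvector. Then
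$$\xi(0)=O(\tau),\qquad z(0)=1,\qquad\xi(\tau)=-\lambda\xi(0),\qquad z(\tau)=\lambda .$$
On $[0,\tau]$, we have $\xi(t)=O(\tau)$. Hence $z(t)=1+O(\tau^2)$ and $\lambda=1+O(\tau^2)$. From $\dot\xi=v+O(\tau)$ and $\xi(0)+\xi(\tau)=O(\tau^3)$, we get
$$\xi(\tau s)=\tau E_1(s)v+O(\tau^2),\qquad E_1(s)=s-\tfrac12 .$$

Put $w_j(s)=\tau^{j-\ell}y^{(j)}(\tau s)$, so that $w_j'=w_{j+1}$. By (18), $y^{(\ell)}=\mathbf e_0^\top T^\ell\xi+\omega z$, and thus
$$w_\ell=\omega E_0+\tau\big(\tfrac\omega2+a\big)E_1+O(\tau^2).$$
For $j<\ell$, we have $y^{(j)}=\mathbf e_0^\top T^j\xi$. Hence $w_j(1)=-\lambda w_j(0)$, which gives
$$w_j(s)=\int_0^sw_{j+1}-\frac1{1+\lambda}\int_0^1w_{j+1}.$$
Here $1/(1+\lambda)=\frac12+O(\tau^2)$, and the operator $w\mapsto\int_0^sw-\frac12\int_0^1w$ maps $E_i$ to $E_{i+1}$. After $\ell$ steps, we obtain
$$y(\tau s)=\omega\tau^\ell E_\ell(s)+\tau^{\ell+1}\big(\tfrac\omega2+a\big)E_{\ell+1}(s)+O(\tau^{\ell+2}).\tag{19}$$
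By (16), $(\lambda^2-1)(1+|\xi(0)|^2)=\int_0^\tau y^2\,dt$. Therefore
$$2\ln\lambda=c_\ell\,\omega^2\tau^{2\ell+1}+O(\tau^{2\ell+2}).\tag{20}$$

*Making the samples vanish.* Let $\hat\lambda$ and $\hat x=(\hat\xi,1)$ be the corresponding eigenpair of $\Sigma e^{\kappa\tau/2}\psi(\tau A(d))$. By (17), it differs from the previous eigenpair by $O(\tau^{2\ell+2})$. Hence (20) also holds for $\hat\lambda$. Since $E_\ell(0)=0$, (19) gives
$$C\hat x=\tau^{\ell+1}\big(\tfrac\omega2+a\big)E_{\ell+1}(0)+O(\tau^{\ell+2}).$$
Because $E_{\ell+1}(0)\neq0$, this continuous function of $a$ has opposite signs at $a=-\omega$ and $a=0$ for small $\tau$. Choose $a$ such that $C\hat x=0$.

For the parameter sequence $(-1)^k(\omega,a)$, the identity $\psi(\tau A(-d))=\Sigma\psi(\tau A(d))\Sigma$ shows that
$$x_k=\big(\hat\lambda e^{-\kappa\tau/2}\big)^k\,\Sigma^k\hat x\tag{21}$$
solves (3). Its output is zero, and $\mu=\kappa-2\tau^{-1}\ln\hat\lambda$ satisfies (11).

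*Consequences.* In both cases, compare small multiples of the constructed solution with the zero solution. For any given horizon, a small enough multiple stays in $\mathcal X$, so $\kappa_\tau\le\mu$. If $\mu=0$, the difference does not decay. If $\mu<0$, arbitrarily small initial differences grow to a fixed size within $\mathcal X$. Since $\Delta u=\Delta y=0$, either case rules out i-IOSS. ∎

*Proof of Prop. 1.* For claim 1, take the system of Thm. 2 with $\ell=\omega=1$ and freeze $d=0$. Testing (5) with $\tilde P=I$, $\delta x=(0,1)^\top$, and $\delta u=0$ gives
$$e^{-\mu\tau}\ge e^{-\kappa\tau}\big(1+\tau^3/3+O(\tau^4)\big).$$

For claim 2, take $A(\cdot)$ and $C$ from Thm. 2 with $\ell=2$ and $\omega=1$. Turn the parameter into a measured state and add cubic damping:
$$\dot x=A(w)x-|x|^2x,\qquad\dot w=0,\qquad y=(Cx,w).$$
Let $\mathcal X=\{|x|\le1\}\times[-1,1]^2$. With $P=I$, the left side of (2) plus $\kappa(|\delta x|^2+|\delta w|^2)$ equals
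$$|C\delta x|^2-2|x|^2|\delta x|^2-4(x^\top\delta x)^2+2\,\delta x^\top\big(A(\delta w)-A(0)\big)x+\kappa|\delta w|^2 .$$
Since $|A(\delta w)-A(0)|=|\delta w|$, this is at most $|C\delta x|^2+(\kappa+\frac12)|\delta w|^2$. Hence (2) holds globally with $R=\operatorname{diag}(1,2,2)$.

Every point $(0,w)$ is an equilibrium, so the Jacobian of $F_\tau$ there is $\operatorname{diag}(\psi(\tau A(w)),I)$. Suppose that (5) holds for some $\tilde P$ and $\mu$. For $k=0,1$, test it at the point $(0,(-1)^k(1,a))$ with the vector $(x_k,0)$ from (21) and $\delta u=0$. The output terms vanish, and so
$$|(x_2,0)|_{\tilde P}^2\le e^{-2\mu\tau}|(x_0,0)|_{\tilde P}^2 .$$
As $x_2=\hat\lambda^2e^{-\kappa\tau}x_0$, this forces $\mu\le\kappa-2\tau^{-1}\ln\hat\lambda=\kappa-\tau^4/120+O(\tau^5)$.

For claim 3, put $q=p_{\rm lin}$, which is finite because $\psi$ is rational. Then $\psi(s)=e^s(1+\alpha s^{q+1}+O(s^{q+2}))$ with $\alpha\ne0$. On the line $\operatorname{Re}\lambda=-\kappa/2$, the argument of $\lambda^{q+1}$ sweeps an open interval of length $(q+1)\pi\ge2\pi$. We can thus choose $\lambda$ on this line with $\operatorname{Re}(\alpha\lambda^{q+1})>0$.

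The system $\dot x=\lambda x$, $y=0$ on the unit disk of $\mathbb C\cong\mathbb R^2$ satisfies (2) with $P=I$. Its true rate is
$$\kappa_\tau=-\tfrac2\tau\ln|\psi(\tau\lambda)|=\kappa-2\operatorname{Re}(\alpha\lambda^{q+1})\,\tau^q+O(\tau^{q+1}),$$
which proves the claim. ∎

*Proof of Cor. 1.* Each entry has the form $\min\{p,2\ell\}$. Here $\ell=1$ in the first row and in the column $r=0$. In the two remaining entries, $\ell=2$ and $\ell=2\lceil r/2\rceil$, respectively. In every case $\ell-1\le r$, so Thm. 1 attains the exponent.

If $p\le2\ell$, optimality follows from claim 3 of Prop. 1, whose system has infinite degree. Now let $p>2\ell$. For $r=0$, use Thm. 2 with $\ell=1$. For $r\ge1$, use claim 1 of Prop. 1 in the first row, claim 2 in the second row, and Thm. 2 in the third row. The last of these systems has degree at least $\ell\ge r$. ∎

*Proof of Cor. 2.* The constants $M_\ell$ are bounded over a uniform family. Thm. 1 thus bounds the loss by $K'\tau^{\min\{p,2\ell\}}$ for $\tau\le\bar\tau$, with $K'$ and $\bar\tau$ independent of the member. Any $\gamma\le\bar\tau$ with $K'\gamma^{\min\{p,2\ell\}}\le\frac12$ proves the first assertion.

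For the converse, the systems of Thm. 2 with $\omega=1$ form a uniform family. After reducing $\bar\tau$, (11) gives $\mu\le\kappa-\frac12c_\ell\tau^{2\ell}$. We can therefore take $\gamma'=(2/c_\ell)^{1/(2\ell)}$. ∎

## References

[1] S. Siriya, J. D. Schiller, V. G. Lopez, and M. A. Müller, "Sufficient conditions for detectability of approximately discretized nonlinear systems," arXiv:2505.17857, 2025.

[2] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, 1997.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] J. D. Schiller and M. A. Müller, "Robust stability of moving horizon estimation for continuous-time systems," *at-Automatisierungstechnik*, vol. 72, 2024.

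[5] D. S. Laila, D. Nešić, and A. R. Teel, "Open- and closed-loop dissipation inequalities under sampling and controller emulation," *Eur. J. Control*, vol. 8, 2002.

[6] M. Arcak and D. Nešić, "A framework for nonlinear sampled-data observer design via approximate discrete-time models and emulation," *Automatica*, vol. 40, 2004.

[7] A. Karsai and P. Schulze, "A discrete gradient scheme for preserving QSR-dissipativity," arXiv:2602.15445, 2026.

[8] V. Yu. Protasov and R. M. Jungers, "Stability of linear switching systems and Markov–Bernstein inequalities for exponents," arXiv:1407.3927, 2014.

[9] F. Achleitner, A. Arnold, and A. Jüngel, "Hypocoercivity for linear ODEs and strong stability for Runge–Kutta methods," arXiv:2310.19758, 2023.

[10] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[11] C. A. Hall and W. W. Meyer, "Optimal error bounds for cubic spline interpolation," *J. Approx. Theory*, vol. 16, pp. 105–122, 1976.

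[12] C. de Boor and I. J. Schoenberg, "Cardinal interpolation and spline functions VIII. The Budan–Fourier theorem for splines and applications," in *Spline Functions*, Lecture Notes in Mathematics 501. Springer, 1976.

[13] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[14] K. J. Åström, P. Hagander, and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, 1984.
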